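# Asymptotic Normality of Low-Rank Word Embeddings under Zipf's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine for which words a fitted word embedding is asymptotically normal. The model is generalized low-rank matrix completion from $n$ sampled pairs of words. The vocabulary may be infinite, and word frequencies may be arbitrarily unequal. Let $n_a$ be the expected count of word $a$, and let $\tau$ be the number of tokens per distinct word. Our only condition on the frequency profile is Heaps' law, $\tau\ge n^\gamma$ for some $\gamma>0$. We prove that at every word $a$, the global minimizer of the loss over norm-bounded embeddings is within $O_P(1/n_a+1/\tau)$ of its linear approximation in the horizontal space. It is therefore asymptotically normal, with inverse Fisher covariance, whenever $1\ll n_a\ll\tau^2$. This holds even if a constant fraction of the observed words occur only once. Both ends of the window are sharp. Under Zipf's law with exponent $s\in(1,2)$ and weight decay, the limit at $n_a\sim\alpha\tau^2$ is a normal law with an explicit bias, and the most frequent words converge at rate $n^{-(1-1/s)}$ instead of $n^{-1/2}$.

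## 1 Introduction

Word embeddings are low-rank factorizations fitted with a nonlinear loss (Mikolov et al., 2013; Levy and Goldberg, 2014). Their inner products are often used as measurements, so one would like confidence intervals for them. With this application as motivation, Bastani (2024) proved that the estimator in generalized low-rank matrix sensing is asymptotically normal once the rotational symmetry is quotiented out. That theorem fixes the dimension, so the count of every word tends to infinity. Text does not enter this regime. Word frequencies follow a power law, the vocabulary grows with the corpus (Heaps, 1978), and many distinct words occur once.

In this paper, we prove asymptotic normality for such data and find where it stops. We observe pairs of words $(a_i,b_i)$ with labels $y_i$, and fit a vector $\theta_a\in\mathbb R^k$ to each word by minimizing
$$
L(\theta)=\sum_{i=1}^n\ell(\langle\theta_{a_i},\theta_{b_i}\rangle,y_i)+\frac\lambda2\sum_a|\theta_a|^2\qquad\text{subject to }|\theta_a|\le R\text{ for all }a. \tag{1}
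$$
Here $\ell$ is convex in its first argument, and the weight decay $\lambda\ge0$ may be zero. If word $a$ has frequency $\pi_a$, we write
$$
n_a=n\pi_a,\qquad D=\sum_a\min\{1,n_a\},\qquad\tau=n/D.
$$
Up to constants, these are the expected count of $a$, the expected number of distinct words, and the number of tokens per distinct word.

The challenge is that the words are estimated jointly. Heuristically, word $b$ has squared error about $\min\{1,1/n_b\}$, and each occurrence of $b$ passes a bias of this size to its partner. The partner of $a$ is $b$ with probability about $\pi_b$, so $a$ should inherit a bias of order
$$
\sum_b\pi_b\min\{1,1/n_b\}=1/\tau.
$$
This bias does not shrink with $n_a$, whereas the standard error $n_a^{-1/2}$ does. Thus a word can be too frequent for classical inference, as well as too rare.

Standard proofs do not justify this heuristic. Entrywise results for low-rank models usually compare the estimator with leave-one-out copies, which requires local strong convexity modulo rotations. That property can fail here, since a word seen once is not determined by the data and the minimizer need not be unique.

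We instead bound the linearization error on average over tokens. We then show that the error at each word is controlled by the mean error at its neighbors in the co-occurrence graph. Under Heaps' law, a random walk on this graph spreads out in a bounded number of steps. This turns the average bound into a bound at every word, with no logarithmic loss.

**Theorem 1 (informal).** *Let $\hat\theta$ be a global minimizer of (1), rotated to align with the ground truth $\theta^*$, and suppose that $\tau\ge n^\gamma$. For every word $a$ with $1\ll n_a\ll\tau^2$, the vector $\sqrt{n_a}(\hat\theta_a-\theta_a^*)$ is asymptotically normal, with mean zero and covariance given by the inverse Fisher information on the horizontal space. Under Zipf's law, the limit acquires a nonzero mean at $n_a\asymp\tau^2$, and the bias dominates for $n_a\gg\tau^2$.*

The lower end of the window is necessary because a word with bounded $n_a$ is absent from the sample with probability bounded away from zero. The upper end is invisible under uniform sampling, where $n_a=\tau$.

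**Related work.** The closest work is Bastani (2024), from which we take the formulation in the horizontal space. That paper allows general measurement matrices. It fixes the dimension and assumes that the estimator lies near the truth. Zhong and Ling (2026) give a nonasymptotic expansion of the same geometric type for matrix sensing under restricted isometry.

In growing dimension, entrywise normality is known for linear matrix completion (Chen et al., 2019; Xia and Yuan, 2021; Farias et al., 2022), and inference has been developed for nonlinear links (Chen et al., 2021; Huang and Gu, 2026). These results need every row to be observed many times. Xi et al. (2024) allow highly nonuniform sampling and obtain entry-specific error bounds, but not limit laws. For embeddings, Vallebueno et al. (2024) propose variances computed with the context vectors held fixed, and Fan (2026) proves normality of the empirical pointwise mutual information of a fixed pair. Our results say, in our model, when holding the other vectors fixed gives valid intervals.

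The bias is an incidental parameter effect in the sense of Neyman and Scott (1948). The condition $n_a\ll\tau^2$ is the analogue of the condition $\sqrt N/T\to0$ for balanced factor models (Bai, 2003). Inverse degrees of neighbors also govern the accuracy of linear fixed effects on networks (Jochmans and Weidner, 2019). Propagating likelihood equations along a graph is an idea from the Bradley–Terry literature (Simons and Yao, 1999; Han et al., 2020), where the loss is convex. To our knowledge, no earlier limit law for a nonconvex low-rank likelihood allows a constant fraction of the rows to have bounded counts.

## 2 Statement of Main Theorems

**Preliminaries.** The vocabulary $V$ is finite or countable, and the observations $(a_i,b_i,y_i)$, $i\in[n]$, are i.i.d. Since (1) is symmetric in $a_i,b_i$, we may assume that their law is invariant under swapping the two words. Let $q_{ab}$ be the probability of the pair $(a,b)$. Our running example is
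$$
\mathbb P[(a_i,b_i,y_i)=(a,b,y)]=\frac{\pi_a\pi_be^{y\langle\theta_a^*,\theta_b^*\rangle}}{Z_0},\quad y\in\{0,1\},\qquad\ell(z,y)=\log(1+e^z)-yz, \tag{2}
$$
where $Z_0$ is a normalizing constant. Positive pairs follow a log-linear model (cf. Arora et al., 2016), and negative pairs are independent draws from $\pi$. This is an idealized form of skip-gram with negative sampling, with tied word and context vectors.

The constants $k,R,B,\lambda,\gamma,C_0$ are fixed. Everything else, including the word $a$ under study, may depend on $n$. We write $c,C$ for positive constants independent of $n$ and of the words involved, and "w.h.p." for "with probability tending to one".

**Assumptions.** Let $\epsilon_i=\ell'(\langle\theta^*_{a_i},\theta^*_{b_i}\rangle,y_i)$ and $\epsilon_i'=\ell''(\langle\theta^*_{a_i},\theta^*_{b_i}\rangle,y_i)$, with derivatives taken in the first argument.

**Assumption 2.** For a positive probability vector $\pi$ on $V$:

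1. $C_0^{-1}\pi_a\pi_b\le q_{ab}\le C_0\pi_a\pi_b$ for all $a,b$.
2. $|\theta_a^*|\le B<R$ for all $a$, and $\sum_a\pi_a\theta_a^*\theta_a^{*\top}\succeq C_0^{-1}I_k$.
3. $\tau\ge n^\gamma$ for all large $n$, where $\gamma>0$.

The first condition bounds the pointwise mutual information, and in (2) it follows from the second. The third is Heaps' law. There is no lower bound on the frequencies and no bound on their ratios.

**Assumption 3.** The loss satisfies:

1. For every label $y$, the function $\ell(\cdot,y)$ is $C^3$ on $[-R^2,R^2]$, with $\ell''\ge C_0^{-1}$ and $|\ell'|,|\ell''|,|\ell'''|\le C_0$ there.
2. $\mathbb E[\epsilon_i\mid a_i,b_i]=0$ and $\mathbb E[\epsilon_i^2\mid a_i,b_i]=\mathbb E[\epsilon_i'\mid a_i,b_i]$.

The second condition consists of the two Bartlett identities. Well-specified logistic and probit losses satisfy both conditions.

**Formalizing the main theorem.** Fix a set of words $\mathcal C$. For $Z=(Z_a)_{a\in\mathcal C}$, let
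$$
\langle Z,Z'\rangle_\pi=\sum_{a\in\mathcal C}\pi_a\langle Z_a,Z_a'\rangle,\quad\|Z\|^2=\langle Z,Z\rangle_\pi,\quad\|Z\|_1=\sum_{a\in\mathcal C}\pi_a|Z_a|,\quad\|Z\|_\infty=\sup_{a\in\mathcal C}|Z_a|.
$$
The *vertical space* is $\{(\Omega\theta_a^*)_{a\in\mathcal C}:\Omega^\top=-\Omega\}$. Its orthogonal complement is the *horizontal space*, which consists of those $Z$ for which $\sum_a\pi_aZ_a\theta_a^{*\top}$ is symmetric. We call $\theta$ *aligned on $\mathcal C$* if $U=I_k$ minimizes $\|U\theta-\theta^*\|$ over $U\in\mathrm O(k)$. In that case $\theta-\theta^*$ is horizontal.

Each observation gives two directed edges, $a_i\to b_i$ and $b_i\to a_i$. An edge $e$ inherits the values $y_e,\epsilon_e,\epsilon_e'$ of its observation. The normalized gradient of the loss within $\mathcal C$, and its expected derivative at $\theta^*$, are
$$
G_a(\theta)=\frac1{n_a}\sum_{e:a\to b,\ b\in\mathcal C}\ell'(\langle\theta_a,\theta_b\rangle,y_e)\,\theta_b,\qquad
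(HZ)_a=\sum_{b\in\mathcal C}\pi_bh_{ab}\big(\langle Z_a,\theta_b^*\rangle+\langle\theta_a^*,Z_b\rangle\big)\theta_b^*,
$$
where $h_{ab}=2q_{ab}\,\mathbb E[\epsilon_i'\mid a_i=a,b_i=b]/(\pi_a\pi_b)$. Let $H^+$ be the inverse of $H$ on the horizontal space, extended by zero on the vertical space (see Lemma 8). Define
$$
\xi=-H^+G(\theta^*),\qquad J_a=\sum_{b\in\mathcal C}\pi_bh_{ab}\theta_b^*\theta_b^{*\top},\qquad\hat J_a=\sum_{e:a\to b}\ell''(\langle\hat\theta_a,\hat\theta_b\rangle,y_e)\,\hat\theta_b\hat\theta_b^\top.
$$
Thus $\xi$ is the usual linear approximation to the error. The matrix $n_aJ_a$ is the information about $\theta_a$ when its partners' vectors are known. The matrix $\hat J_a$, summed over all edges out of $a$, is its plug-in estimate.

**Theorem 4.** *Let Assumptions 2 and 3 hold, let $\mathcal C=\{a:n_a\ge1\}$, and let $\hat\theta$ be any global minimizer of (1), aligned on $\mathcal C$. Then $\|\hat\theta-\theta^*\|^2=O_P(1/\tau)$, and for every deterministic sequence of words $a\in\mathcal C$,*
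$$
\hat\theta_a-\theta_a^*=\xi_a+O_P\Big(\frac1{n_a}+\frac1\tau\Big). \tag{3}
$$
*Suppose that $n_a\to\infty$ and $n_a/\tau^2\to0$.*

1. *If the diagonal block $(H^+)_{aa}$ converges to $\Sigma$, then $\sqrt{n_a}(\hat\theta_a-\theta_a^*)\xrightarrow{D}\mathcal N(0,\Sigma)$.*
2. *If $\pi_a\to0$, then $\hat J_a^{1/2}(\hat\theta_a-\theta_a^*)\xrightarrow{D}\mathcal N(0,I_k)$. The limits for any fixed number of distinct such words are independent.*

*There is a constant $r_0>0$ such that the same conclusions hold for any aligned first-order stationary point of (1) with $\|\hat\theta-\theta^*\|\le r_0$ w.h.p.*

If $D=o(\sqrt n)$, then $\tau^2\gg n$, so every word with a diverging count is covered.

**The transition under Zipf's law.** The *Zipf model* is (2) with $V=\{1,2,\dots\}$ and $\pi_a=c_sa^{-s}$, where $1<s<2$. The sequence $\theta^*$ is fixed and satisfies Assumption 2(2), and the empirical law of $\theta_1^*,\dots,\theta_m^*$ converges weakly to some $\nu$. We assume that $\lambda>0$, or else that $k=1$ and $\inf_a|\theta_a^*|>0$. Here $D\asymp n^{1/s}$ (cf. Karlin, 1967), so $\tau\asymp n^{1-1/s}$ and $\tau^2=o(n)$.

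Let $\mathcal X$ be the closure of $\{\theta_a^*:a\in V\}$. For $w,x\in\mathcal X$, put
$$
p(w,x,y)=\frac{2e^{y\langle w,x\rangle}}{Z_0},\quad h(w,x)=\sum_yp(w,x,y)\ell''(\langle w,x\rangle,y),\quad J(x)=\sum_{c\in V}\pi_ch(x,\theta_c^*)\theta_c^*\theta_c^{*\top}.
$$
To describe a rare word with vector $w$ and $n_b=t$, let $\mathcal P_{t,w}$ be a Poisson process of points $(c,y')$ with intensity $t\pi_cp(w,\theta_c^*,y')$. Give this word one more partner, with vector $x$ and label $y$. Let $v_y$ be the minimizer over $|v|\le R$ of
$$
\Psi(v)=\sum_{(c,y')\in\mathcal P_{t,w}}\ell(\langle v,\theta_c^*\rangle,y')+\ell(\langle v,x\rangle,y)+\frac\lambda2|v|^2.
$$
The mean gradient that the rare word passes to that partner, and its total over rare words, are
$$
\psi(t,w,x)=\sum_yp(w,x,y)\,\mathbb E\big[\ell'(\langle v_y,x\rangle,y)v_y\big],\qquad F(x)=\frac{s-1}{s^2}\int_0^\infty\!\!\int\psi(t,w,x)\,\nu(dw)\,t^{-1/s}dt.
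$$
Write $H_V$ for the operator $H$ with $\mathcal C=V$. Set $(\beta_c)_c=-H_V^+(F(\theta_c^*))_c$ and
$$
\beta(x)=-J(x)^{-1}\Big(F(x)+\sum_c\pi_ch(x,\theta_c^*)\langle x,\beta_c\rangle\theta_c^*\Big).
$$

**Theorem 5.** *In the Zipf model, $\beta$ is well defined and continuous on $\mathcal X$, and $\beta(\theta_c^*)=\beta_c$. Let $\hat\theta$ be any global minimizer of (1), aligned on $\{c:n_c\ge\log n\}$. Let $a$ be a sequence of words with $n_a\ge\tau$ and $\theta_a^*\to x$.*

1. *If $n_a/\tau^2\to\alpha\in[0,\infty)$, then $\sqrt{n_a}(\hat\theta_a-\theta_a^*)\xrightarrow{D}\mathcal N\big(\sqrt\alpha\,\beta(x),J(x)^{-1}\big)$.*
2. *If $n_a/\tau^2\to\infty$, then $\tau(\hat\theta_a-\theta_a^*)\xrightarrow{P}\beta(x)$.*
3. *The bias inflates inner products on average:*
$$
\sum_{b,c}\pi_b\pi_ch_{bc}\langle\theta_b^*,\theta_c^*\rangle\big(\langle\beta_b,\theta_c^*\rangle+\langle\theta_b^*,\beta_c\rangle\big)>0.
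$$

Part 3 shows that no choice of rotation removes the bias. For every ground truth in the model, there are fixed words $b,c$ such that $\tau(\langle\hat\theta_b,\hat\theta_c\rangle-\langle\theta_b^*,\theta_c^*\rangle)$ has a nonzero limit. Intervals of width $O_P(n^{-1/2})$ around $\langle\hat\theta_b,\hat\theta_c\rangle$ then have coverage tending to zero.

By continuity, intervals of width $O_P(n_a^{-1/2})$ around $\langle\hat\theta_a,\hat\theta_c\rangle$ fail in the same way whenever $x$ is near $\theta_b^*$ and $n_a/\tau^2\to\infty$, however slowly. The window in Theorem 4 therefore cannot be enlarged. The case $k=1$, $\lambda=0$ shows that weight decay is not the cause.

Discarding data removes the problem.

**Corollary 6.** *Let Assumptions 2 and 3 hold. Let $\mathcal C\subseteq\{b:n_b\ge1\}$ be deterministic, with $\pi(\mathcal C)\to1$ and $|\mathcal C|=o(\sqrt n)$. Minimize (1) using only the observations with both words in $\mathcal C$, and align on $\mathcal C$. Then conclusions 1 and 2 of Theorem 4 hold for every $a\in\mathcal C$ with $n_a\to\infty$.*

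In the Zipf model, one can take the $\lfloor n^{1/3}\rfloor$ most frequent words together with $a$. Xi et al. (2024) likewise pass to submatrices to improve entry-specific bounds.

## 3 Proof of Main Theorems

### 3.1 Overview

We treat the words outside $\mathcal C$ as an external force on the words inside it. All three results then follow from one stability theorem.

Let $j=\lceil8/\gamma\rceil$. For a function $X$ of the sample, let $\|X\|_*$ be the supremum of $(\mathbb E|X|^2)^{1/2}$ over all ways of fixing the values of at most $j$ observations, with the others left i.i.d. Fixing none is allowed.

**Theorem 7.** *Let Assumptions 2 and 3 hold. Let $\mathcal C\subseteq\{b:n_b\ge1\}$ be a deterministic set of $d$ words, with $\pi(\mathcal C)\to1$ and $\varepsilon:=d/n\le n^{-\gamma}$. Let $\mu$ be deterministic and horizontal. Let $\theta,f,\zeta$ be functions of the sample, with $\theta$ feasible and aligned on $\mathcal C$, and $\zeta\ge0$. Suppose that w.h.p., $\|\theta-\theta^*\|\le r_0$ for a sufficiently small constant $r_0$, and that for all $a\in\mathcal C$,*
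$$
\langle G_a(\theta)+f_a,v-\theta_a\rangle\ge0\ \text{ whenever }|v|\le R,\qquad|f_a+(H\mu)_a|\le\zeta_a. \tag{4}
$$
*Suppose that $\eta:=\varepsilon+\|\mu\|_\infty^2+\sum_{b\in\mathcal C}\pi_b\|\zeta_b\|_*\to0$. Then $\|\theta-\theta^*\|^2=O_P(\eta)$, and for every deterministic sequence $a\in\mathcal C$,*
$$
\theta_a-\theta_a^*=\xi_a+\mu_a+O_P\big(n_a^{-1}+\|\zeta_a\|_*+\eta\big), \tag{5}
$$
$$
\frac1{n_a}\sum_{e:a\to b,\ b\in\mathcal C}|\theta_b-\theta_b^*|=O_P\big(n_a^{-1/2}+\|\zeta_a\|_*+\sqrt\eta\big). \tag{6}
$$

We first describe $H^+$ (Section 3.2) and prove a uniform deviation bound (Section 3.3). We then outline the proof of Theorem 7 (Section 3.4), which is given in full in Appendix A. Theorem 4 and Corollary 6 are deduced in Section 3.5, and Theorem 5 in Appendix B.

Unless stated otherwise, all words and edges lie within $\mathcal C$. We write $\deg(a)$ for the number of such edges out of $a$.

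### 3.2 The Horizontal and Vertical Spaces

Let $\Pi$ be the orthogonal projection onto the vertical space.

**Lemma 8.** *Suppose that $\pi(\mathcal C)\to1$, where $\mathcal C$ may be infinite. For large $n$, $H$ vanishes on the vertical space, and $\langle Z,HZ\rangle_\pi\ge c\|Z\|^2$ for horizontal $Z$. For all $Z$ and $a$,*
$$
|(H^+Z)_a-J_a^{-1}Z_a|\le C\|Z\|_1.
$$

*Proof.* For large $n$, we have $\Gamma:=\sum_{a\in\mathcal C}\pi_a\theta_a^*\theta_a^{*\top}\succeq cI_k$. Since $c\le h_{ab}\le C$, also $cI_k\preceq J_a\preceq CI_k$. The operator $H$ is self-adjoint, and its definition shows that it vanishes on vertical vectors. With $W=\sum_a\pi_aZ_a\theta_a^{*\top}$,
$$
\langle Z,HZ\rangle_\pi=\frac12\sum_{a,b}\pi_a\pi_bh_{ab}\big(\langle Z_a,\theta_b^*\rangle+\langle\theta_a^*,Z_b\rangle\big)^2\ge c\Big(\sum_a\pi_aZ_a^\top\Gamma Z_a+\operatorname{tr}W^2\Big). \tag{7}
$$
For horizontal $Z$, the matrix $W$ is symmetric, so $\operatorname{tr}W^2\ge0$. This proves the lower bound.

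Since $\|\Omega\theta^*\|\ge c\|\Omega\|_F$, the vertical space has a uniformly bounded orthonormal basis. Hence $\|\Pi Z\|_\infty\le C\|Z\|_1$. Write $A=H+\Pi=J+T$, where $J$ is block diagonal with blocks $J_a$. Then $\|TZ\|_\infty\le C\|Z\|_1$, the operator $A^{-1}$ is bounded for $\|\cdot\|$, and
$$
H^+=A^{-1}-\Pi=J^{-1}-J^{-1}TJ^{-1}+J^{-1}TA^{-1}TJ^{-1}-\Pi.
$$
Since $\|\cdot\|_1\le\|\cdot\|\le\|\cdot\|_\infty$, each of the last three terms is bounded from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. ∎

By rotation invariance, $G(\theta^*)$ is horizontal, so $H\xi=-G(\theta^*)$. Write $\xi=\sum_i\xi^{(i)}$, where $\xi^{(i)}$ is the contribution of observation $i$. These terms are i.i.d. and centered, and Lemma 8 gives
$$
|\xi_b^{(i)}|\le C\Big(\frac{\mathbf 1\{b\in\{a_i,b_i\}\}}{n_b}+\frac1n\Big),\qquad\mathbb E|\xi_b^{(i)}|^2\le\frac C{nn_b},\qquad\mathbb E|\xi_b|^q\le C_qn_b^{-q/2} \tag{8}
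$$
for $n_b\ge1$ and $q\ge2$. The last bound is Rosenthal's inequality. It remains valid when a bounded number of observations are fixed, since each contributes at most $C/n_b$.

The Bartlett identities and (7) give $\mathbb E\langle G(\theta^*),Z\rangle_\pi^2=\langle Z,HZ\rangle_\pi/n$. Therefore
$$
\operatorname{Cov}(\xi_a,\xi_b)=(H^+)_{ab}/n_b=\mathbf 1\{a=b\}(n_aJ_a)^{-1}+O(1/n). \tag{9}
$$

We also use Lemma 5.4 of Tu et al. (2016), which states that for $X,Y\in\mathbb R^{d\times k}$,
$$
\|XX^\top-YY^\top\|_F^2\ge2(\sqrt2-1)\,\sigma_k(Y)^2\min_{U\in\mathrm O(k)}\|XU-Y\|_F^2.
$$
Put $\delta=\theta-\theta^*$ and $\Delta_{ab}=\langle\theta_a,\theta_b\rangle-\langle\theta_a^*,\theta_b^*\rangle$. Applying the lemma with rows $\sqrt{\pi_a}\theta_a$ and $\sqrt{\pi_a}\theta_a^*$ shows that every aligned $\theta$ satisfies
$$
\sum_{a,b}\pi_a\pi_b\Delta_{ab}^2\ge c\|\delta\|^2. \tag{10}
$$

### 3.3 A Uniform Deviation Bound

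**Lemma 9.** *Let $|\mathcal C|=d$ and $d/n\le\eta\le1$. Let $\phi_e=\phi(a,b,y_e)$ for a deterministic function with $|\phi|\le C$. For $x,x'\in\mathbb R^{\mathcal C}$, let $\mathcal E(x,x')$ be $n^{-1}\sum_{e:a\to b}\phi_ex_ax_b'$, summed over all edges, minus its expectation. Uniformly over $\|x\|_\infty,\|x'\|_\infty\le1$,*
$$
|\mathcal E(x,x')|\le O_P(1)\,\big(\eta+\sqrt\eta\,\min\{\|x\|,\|x'\|\}\big).
$$

*Proof.* By reversing edges, it suffices to prove the bound with $\|x\|$. Let $K'=[-1,1]^{\mathcal C}$ and $K=\{x\in K':\|x\|\le\sqrt\eta\}$. Each is a symmetric convex body, so it has a $1/4$-net of at most $9^d$ points in the norm that it defines. By bilinearity, the supremum of $|\mathcal E|$ on $K\times K'$ is at most twice its maximum on the product of the nets.

For a fixed pair, $\mathcal E$ is a sum of independent centered terms bounded by $C/n$, with total variance at most $C\eta/n$. Bernstein's inequality gives $\mathbb P(|\mathcal E|>t\eta)\le2e^{-ctn\eta}\le2e^{-ctd}$ for $t\ge1$. A union bound shows that the supremum is $O_P(\eta)$. Finally, every $x\in K'$ lies in $(1+\|x\|/\sqrt\eta)K$. ∎

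We use two consequences. First, consider a polynomial in $(\delta_a,\delta_b)$ of bounded degree, with no constant term, whose coefficients are bounded functions of the edge. Applying the lemma to each monomial shows that $n^{-1}$ times its sum over edges is within
$$
O_P(1)(\eta+\sqrt\eta\|\delta\|) \tag{11}
$$
of its expectation, uniformly over feasible $\theta$. Second, for any random $x$ with $0\le x_a\le C$,
$$
\|x\|_1=O_P(\eta)\iff\frac1n\sum_a\deg(a)x_a=O_P(\eta). \tag{12}
$$
To see this, take $\phi=1$ and $x'=1$, and use $\mathbb E\deg(a)\asymp n_a$ and $\|x\|^2\le C\|x\|_1$.

### 3.4 Sketch of Proof of Theorem 7

Let $\theta_a^1$ be the projection of $\theta_a^*+\xi_a+\mu_a$ onto the ball of radius $R$, and let $u_a=|\theta_a-\theta_a^1|$. Lemmas 8 and 9 give $\|u\|_1=O_P(\eta)$ (Appendix A.1). The choice of norm matters, since rare words can make $\|u\|$ as large as $\sqrt\eta$.

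Convexity in a single vector gives $u\le C(\omega+Pu)$, where $P$ is the random walk on the co-occurrence graph and $\omega$ is an explicit function of the sample (Appendix A.2). We bound the moments of $\omega$ in Appendix A.3.

The constant $C$ may exceed one, so we can iterate this inequality only a bounded number of times. Appendix A.4 shows that $j$ iterations are enough to bound $(P^ju)_a$ by averages of $u$.

### 3.5 Proof of Theorem 4

Here $d\le D$ and $\pi(V\setminus\mathcal C)\le1/\tau$.

We first locate the global minimizer. Compare $\hat\theta$ with the point that equals $\theta^*$ on observed words and zero elsewhere. The number of observed words and the number of observations not contained in $\mathcal C$ are both $O_P(D)$. Strong convexity of $\ell$ therefore gives
$$
\frac1n\sum_{e:a\to b}\big(\epsilon_e\Delta_{ab}+c\Delta_{ab}^2\big)\le O_P(1/\tau).
$$
By (11) with $\eta=1/\tau$, and by (10), we get $\|\hat\theta-\theta^*\|=o_P(1)$. The rest of the proof uses only stationarity and $\|\hat\theta-\theta^*\|\le r_0$.

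Stationarity gives (4) with $\mu=0$ and
$$
f_a=\frac1{n_a}\Big(\lambda\hat\theta_a+\sum_{e:a\to b,\ b\notin\mathcal C}\ell'(\langle\hat\theta_a,\hat\theta_b\rangle,y_e)\hat\theta_b\Big),\qquad\zeta_a=\frac{C(1+N_a^{\rm out})}{n_a},
$$
where $N_a^{\rm out}$ counts the edges in the sum. This count is binomial with mean at most $Cn_a/\tau$, so $\|\zeta_a\|_*\le C(1/n_a+1/\tau)$. Since $\sum_{a\in\mathcal C}\pi_a/n_a=d/n$, we have $\eta\le C/\tau$. Theorem 7 now gives (3) and the bound on $\|\hat\theta-\theta^*\|$.

If $1\ll n_a\ll\tau^2$, the remainder in (3) is $o_P(n_a^{-1/2})$. By (8), $\sqrt{n_a}\xi_a$ is a sum of i.i.d. centered terms of size $O(n_a^{-1/2})$. The Lindeberg theorem and (9) give conclusion 1.

When $\pi_a\to0$, (9) shows that the covariance of $\sqrt{n_a}\xi_a$ is $J_a^{-1}+o(1)$, and that the cross-covariances of distinct such words vanish. It remains to check that $\hat J_a/n_a-J_a\xrightarrow{P}0$. Edges leaving $\mathcal C$ contribute $O_P(1/\tau)$. On the other edges, (5) and (6) let us replace $\hat\theta$ by $\theta^*$ at a cost of $o_P(1)$. The resulting matrix has mean $J_a$ and variance $O(1/n_a)$. This proves conclusion 2. ∎

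For Corollary 6, repeat this proof with the given set $\mathcal C$. No edges leave $\mathcal C$, so $\zeta_a=C/n_a$ and $\eta\le Cd/n=o(n^{-1/2})$. The remainder is then $o_P(n_a^{-1/2})$ whenever $n_a\to\infty$. ∎

## 4 Discussion

The range of validity of classical inference for embeddings is governed by the number of tokens per distinct word. Words seen only a few times do not prevent inference about other words, but they create a bias of order $1/\tau$. Under Zipf's law with $s<2$, this bias exceeds the standard error of the most frequent words. A bootstrap or variance formula that measures only the spread of an estimate will not detect it, whereas a frequency cutoff removes it.

**Limitations.** We assume independent pairs, tied word and context vectors, a fixed and known rank, a norm bound, and a well-specified loss with bounded derivatives. We do not analyze an optimization algorithm, although Theorem 4 covers every stationary point in a neighborhood of constant size. Heaps' law is needed in our proof for the random walk step, and we do not know whether $\tau\to\infty$ suffices. Theorem 5 leaves open the form of the bias when $\lambda=0$ and $k\ge2$, where the vector of a rare word can depend discontinuously on its partners.

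## Appendix A. Proof of Theorem 7

Let $\chi=\xi+\mu$, and define $\theta^1$ and $u$ as in Section 3.4. Since $B<R$,
$$
|\theta_a^1-\theta_a^*|\le|\chi_a|,\qquad|\theta_a^1-\theta_a^*-\chi_a|\le C|\chi_a|^2,\qquad0\le u_a\le2R. \tag{13}
$$
Let $N_{ab}$ be the number of edges $a\to b$, and set
$$
\rho_a=\frac{n_a}{\max\{1,\deg(a)\}},\qquad P_{ab}=\frac{\rho_aN_{ab}}{n_a}.
$$
Each row of $P$ sums to one or is zero. We often use the identity $\sum_b\pi_b/n_b=\varepsilon$.

Let $\hat H$ be the derivative of $G$ at $\theta^*$, so that
$$
(\hat HZ)_a=\frac1{n_a}\sum_{e:a\to b}\Big[\epsilon_e'\big(\langle Z_a,\theta_b^*\rangle+\langle\theta_a^*,Z_b\rangle\big)\theta_b^*+\epsilon_eZ_b\Big],\qquad\mathbb E\hat H=H.
$$
Whenever $\theta^*+Z$ is feasible, Taylor's theorem gives
$$
|G_a(\theta^*+Z)+(H\xi)_a-(\hat HZ)_a|\le\frac C{n_a}\sum_{e:a\to b}(|Z_a|^2+|Z_b|^2). \tag{14}
$$

### A.1 The Average Error

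**Lemma 10.** *We have $\|\delta\|^2=O_P(\eta)$, and $\|P^iu\|_1=O_P(\eta)$ for each fixed $i\ge0$.*

*Proof.* Take $v=\theta_a^*$ in (4) and sum with weights $\pi_a$. Since $\mathbb E\|\zeta\|_1\le\eta$,
$$
\langle G(\theta),\delta\rangle_\pi\le C\|\mu\|_\infty\|\delta\|+2R\|\zeta\|_1\le C\sqrt\eta\|\delta\|+O_P(\eta).
$$
Pairing each edge with its reverse, and then using the mean value theorem and Young's inequality, gives
$$
\begin{aligned}
\langle G(\theta),\delta\rangle_\pi&=\frac1{2n}\sum_{e:a\to b}\ell'(\langle\theta_a,\theta_b\rangle,y_e)\big(\Delta_{ab}+\langle\delta_a,\delta_b\rangle\big)\\
&\ge\frac1{2n}\sum_{e:a\to b}\Big[\epsilon_e\big(\Delta_{ab}+\langle\delta_a,\delta_b\rangle\big)+c\Delta_{ab}^2-C|\delta_a|^2|\delta_b|^2\Big].
\end{aligned}
$$
By (10) and (11), this is at least $c\|\delta\|^2-C\|\delta\|^4-O_P(1)(\eta+\sqrt\eta\|\delta\|)$. For small $r_0$, we conclude that $\|\delta\|^2=O_P(\eta)$. By (12),
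$$
\frac1n\sum_a\deg(a)|\delta_a|^2=O_P(\eta). \tag{15}
$$

If $|\theta_a|<R$, then $G_a(\theta)+f_a=0$. Otherwise $|\delta_a|\ge R-B$. In both cases,
$$
|G_a(\theta)-(H\mu)_a|\le\zeta_a+C\big(1+\deg(a)/n_a\big)|\delta_a|^2.
$$
Hence $\|G(\theta)-H\mu\|_1=O_P(\eta)$.

Next, $\|(\hat H-H)\delta\|_1$ is the supremum of $\langle Z,(\hat H-H)\delta\rangle_\pi$ over $\|Z\|_\infty\le1$. In coordinates, this is a bounded number of forms $\mathcal E$, each with one argument bounded entrywise by $C|\delta|$. It is therefore $O_P(\eta)$ by Lemma 9.

Combining these bounds with (14) and (15) gives $\|H(\delta-\chi)\|_1=O_P(\eta)$. The vector $\delta-\chi$ is horizontal, and $H^+$ is bounded for $\|\cdot\|_1$ by Lemma 8. Thus $\|\delta-\chi\|_1=O_P(\eta)$. Since $\mathbb E\|\chi\|^2\le C\eta$ by (8), (13) yields $\|u\|_1=O_P(\eta)$.

Finally, symmetry of $N$ gives $\sum_a\deg(a)(P^iu)_a=\sum_a\deg(a)u_a$. Apply (12) first to $u$ and then to $P^iu$. ∎

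### A.2 An Inequality at Each Word

Call $a$ *typical* if
$$
\deg(a)\le C_1n_a\qquad\text{and}\qquad\frac1{n_a}\sum_{e:a\to b}\theta_b^1\theta_b^{1\top}\succeq c_1I_k.
$$
We choose the constants so that $\mathbb E\deg(a)\le C_1n_a/2$ and $\mathbb E\,n_a^{-1}\sum_{e:a\to b}\theta_b^*\theta_b^{*\top}\succeq8c_1I_k$ for all $a$. Define
$$
\omega_a=\mathbf 1\{a\text{ is not typical}\}+|G_a(\theta^1)-(H\mu)_a|+\zeta_a.
$$

**Lemma 11.** *When (4) holds, $u_a\le C(\omega_a+(Pu)_a)$ for all $a\in\mathcal C$.*

*Proof.* Since $u_a\le2R$, we may assume that $a$ is typical and that $(Pu)_a$ is below a small constant. Then $n_a^{-1}\sum_{e:a\to b}u_b\le C_1(Pu)_a$, so $n_a^{-1}\sum_{e:a\to b}\theta_b\theta_b^\top\succeq(c_1/2)I_k$. Consider
$$
g(v)=\frac1{n_a}\sum_{e:a\to b}\ell(\langle v,\theta_b\rangle,y_e)+\langle f_a,v\rangle,
$$
where $\theta_b$ is held fixed even if $b=a$. This function is $c$-strongly convex on the ball, and (4) says that $\theta_a$ minimizes it there. Therefore
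$$
u_a\le C|\nabla g(\theta_a^1)|\le C|G_a(\theta^1)+f_a|+C(Pu)_a\le C(\omega_a+(Pu)_a).\qquad∎
$$

### A.3 The Gradient at the Linear Approximation

**Lemma 12.** *For all $a\in\mathcal C$, $\|\omega_a\|_*\le C(1/n_a+\eta)+\|\zeta_a\|_*$.*

*Proof.* Fix at most $j$ observations, and call the others *free*.

*Sums over neighbors.* Suppose that variables $X_b\ge0$ have $L^4$ norm at most $C/n_b$ whenever at most $j+2$ observations are fixed. We claim that
$$
\Big\|\frac1{n_a}\sum_{e:a\to b}(X_a+X_b)\Big\|_*\le C(1/n_a+\varepsilon). \tag{16}
$$
The terms $X_a$ are handled by Hölder's inequality, since $\deg(a)/n_a$ has bounded moments. For the terms $X_b$, each fixed observation contributes $O(1/n_a)$ in $L^2$. Expand the square of the remaining sum, and condition on the one or two free observations in each term. A free observation joins $a$ and $b$ with probability at most $C\pi_a\pi_b$. The second moment is thus at most
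$$
C\Big(\sum_b\frac{\pi_b}{n_b}\Big)^2+\frac C{n_a}\sum_b\frac{\pi_b}{n_b^2}\le C\Big(\varepsilon^2+\frac\varepsilon{n_a}\Big).
$$
This proves (16). By (8), we may take $X_b=|\xi_b|^2$. Hence $Q_a:=n_a^{-1}\sum_{e:a\to b}(|\chi_a|^2+|\chi_b|^2)$ satisfies $\|Q_a\|_*\le C(1/n_a+\eta)$.

*Typicality.* By (13), $\theta_b^1\theta_b^{1\top}\succeq\frac12\theta_b^*\theta_b^{*\top}-|\chi_b|^2I_k$. So if $a$ is not typical, then $Q_a\ge c_1$, or $\deg(a)>C_1n_a$, or $n_a^{-1}\sum_{e:a\to b}\theta_b^*\theta_b^{*\top}\not\succeq4c_1I_k$. The last two events have probability $O(n_a^{-2})$, by a fourth moment bound. The indicator in $\omega_a$ therefore has $\|\cdot\|_*$ norm at most $C(1/n_a+\eta)$.

*The gradient.* By (13) and (14),
$$
|G_a(\theta^1)-(H\mu)_a|\le|((\hat H-H)\chi)_a|+CQ_a.
$$
Write $((\hat H-H)Z)_a=\sum_iA_iZ$, where $A_iZ$ is the contribution of observation $i$ to $(\hat HZ)_a$, minus $(HZ)_a/n$. Then
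$$
|A_iZ|\le\frac{C\,\mathbf 1\{a\in\{a_i,b_i\}\subseteq\mathcal C\}}{n_a}\big(|Z_{a_i}|+|Z_{b_i}|\big)+\frac Cn\big(|Z_a|+\|Z\|_1\big). \tag{17}
$$
For free $i$ and deterministic $Z$, the vector $A_iZ$ is centered, and
$$
\mathbb E|A_iZ|^2\le\frac{C(|Z_a|^2+\|Z\|^2)}{nn_a}. \tag{18}
$$

For each fixed observation $i$, (17) and (8) show that $A_i\chi$ has $L^2$ norm $O(1/n_a)$. By (18), the sum of $A_i\mu$ over free $i$ has $L^2$ norm at most $C\|\mu\|_\infty n_a^{-1/2}\le C(1/n_a+\eta)$. It remains to bound the terms $A_i\xi^{(i')}$ with $i$ free.

If $i'=i$ or $i'$ is fixed, use $|\xi_b^{(i')}|\le C/n_b$ in (17). By (16) with $X_b=1/n_b$, these terms have total $L^2$ norm at most $C(1/n_a+\varepsilon)$.

If $i\ne i'$ are both free, then $A_i\xi^{(i')}$ is centered in each of its two observations. Two such terms are orthogonal unless they involve the same pair $\{i,i'\}$. By (18) and (8), their sum has second moment at most
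$$
Cn^2\cdot\frac1{nn_a}\cdot\frac{1/n_a+\varepsilon}n\le C(1/n_a+\varepsilon)^2.\qquad∎
$$

### A.4 The Random Walk on the Co-occurrence Graph

**Lemma 13.** *For nonnegative functions $X_b$ of the sample and $0\le i\le j$,*
$$
\mathbb E(P^iX)_a\le C\Big(\|X_a\|_*+\sum_b\pi_b\|X_b\|_*\Big).
$$

*Proof.* With at most $j$ observations fixed, a Chernoff bound gives $\rho_b\le C$ outside an event of probability $Ce^{-cn_b}$. Since $\rho_b\le n_b$ always, each moment of $\rho_b$ is bounded.

Decompose a walk by its last exits into a self-avoiding path $a=b_0,\dots,b_l$, with one closed walk attached at each $b_t$. The closed walks of length at most $j$ at a given word have total $P$-weight at most $j+1$. Hence
$$
(P^iX)_a\le C\sum_{l=0}^i\ \sum_{\substack{b_0=a,b_1,\dots,b_l\\\text{distinct}}}X_{b_l}\prod_{t=1}^l\frac{\rho_{b_{t-1}}N_{b_{t-1}b_t}}{n_{b_{t-1}}}.
$$
Expand each factor $N$ as a sum over observations. The $l$ unordered pairs are distinct, so the $l$ observations are distinct. Condition on them and apply Hölder's inequality. The expectation of the term for a given path is at most
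$$
C\|X_{b_l}\|_*\prod_{t=1}^l\frac{n\pi_{b_{t-1}}\pi_{b_t}}{n_{b_{t-1}}}=C\|X_{b_l}\|_*\prod_{t=1}^l\pi_{b_t}. \tag{19}
$$
Summing over paths proves the claim. ∎

**Lemma 14.** *For every deterministic sequence $a\in\mathcal C$, $(P^ju)_a=O_P(1/n_a+\eta)$.*

*Proof.* Call $b$ *light* if $n_b\le\varepsilon^{-1/2}$. The light words have total mass at most $d\varepsilon^{-1/2}/n=\sqrt\varepsilon$. Obtain $N'$ and $P'$ from $N$ and $P$ by setting to zero the entries whose two indices are both light.

*Steps between light words.* Since $0\le u\le2R$,
$$
0\le((P^j-P'^j)u)_a\le2R\sum_{i<j}\big(P'^i(P-P')\mathbf 1\big)_a.
$$
Decompose the $P'$-walk as in Lemma 13. This leaves a self-avoiding path $b_0,\dots,b_l$, followed by one step to $b_{l+1}$, where $b_l$ and $b_{l+1}$ are light. No earlier pair consists of two light words, so the observations involved are again distinct. The calculation in (19) bounds the expected weight by $C\prod_{t=1}^{l+1}\pi_{b_t}$.

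The terms with $l\ge1$ sum to at most $C\varepsilon$. The term with $l=0$ occurs only if $a$ is light, and then it is at most $C\sqrt\varepsilon\le C/n_a$. It therefore suffices to bound $(P'^ju)_a$.

*The remaining steps.* Write $P'=\bar P+P_0$, where $\bar P_{bc}=\rho_b\,\mathbb EN'_{bc}/n_b$. Then
$$
0\le\bar P_{bc}\le C\rho_b\pi_c. \tag{20}
$$
The operator norm of $P_0$ for $\|\cdot\|$ is at most $\max_b\rho_b$ times the spectral norm of
$$
S=\Big(\frac{N'_{bc}-\mathbb EN'_{bc}}{\sqrt{n_bn_c}}\Big)_{b,c}.
$$
The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) states that independent centered symmetric $d\times d$ matrices $S_i$ with $\|S_i\|_{\rm op}\le M$ and $\|\sum_i\mathbb ES_i^2\|_{\rm op}\le v$ satisfy
$$
\mathbb P\Big(\big\|\textstyle\sum_iS_i\big\|_{\rm op}\ge t\Big)\le2d\exp\big(-t^2/(2v+2Mt/3)\big).
$$
Every retained pair has $n_bn_c\ge\varepsilon^{-1/2}$, so we can take $M=C\varepsilon^{1/4}$. The square of each uncentered summand is diagonal, so we can take $v=C\max_b\sum_cn\pi_b\pi_c/(n_bn_c)=C\varepsilon$. Also, $\max_b\rho_b\le C\log n$ w.h.p., by a Chernoff bound and a union bound.

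Thus w.h.p. $P_0$ has norm at most $C\varepsilon^{1/4}\log^2n\le n^{-\gamma/5}$. Since $\pi_a\ge1/n$ and $j\ge8/\gamma$,
$$
|(P_0^ju)_a|\le2R\sqrt n\,n^{-\gamma j/5}\le2R/n\le2R\eta.
$$

Now use the identity $P'^j=P_0^j+\sum_{i<j}P_0^i\bar PP'^{j-1-i}$. Entrywise, $|P_0|\le P+\bar P$. By (20),
$$
(P'^ju)_a\le2R\eta+C\sum_{i<j}\big((P+\bar P)^i\rho\big)_a\,\|P^{j-1-i}u\|_1.
$$
The last factor is $O_P(\eta)$ by Lemma 10. Expand $(P+\bar P)^i$ and use (20) again. Each resulting term is bounded by a constant times one factor $(P^t\rho)_a$ and boundedly many factors $\|P^{t'}\rho\|_1$. All these factors have bounded expectation by Lemma 13, so their product is $O_P(1)$. ∎

### A.5 Proof of Theorem 7

The bound on $\|\delta\|$ is in Lemma 10. Iterating Lemma 11 gives, w.h.p.,
$$
u_a+(Pu)_a\le C\sum_{i<j}(P^i\omega)_a+C(P^ju)_a.
$$
Lemma 12 gives $\sum_b\pi_b\|\omega_b\|_*\le C\eta$. By Lemmas 12–14, the right side is $O_P(1/n_a+\|\zeta_a\|_*+\eta)$. Since $|\chi_a|^2=O_P(1/n_a+\eta)$, (13) yields (5).

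For (6), use $|\delta_b|\le u_b+|\chi_b|$ and $\deg(a)/n_a=O_P(1)$. We have just bounded $(Pu)_a$. Lemma 13, (8), and $\sum_b\pi_bn_b^{-1/2}\le\sqrt\varepsilon$ give $\mathbb E(P|\chi|)_a\le C(n_a^{-1/2}+\sqrt\eta)$. ∎

## Appendix B. Proof of Theorem 5

We first study the limiting force (Appendix B.1). We then show that the force in the sample concentrates (Appendix B.2), and apply Theorem 7 (Appendix B.3).

The assumption on $\lambda$ and $k$ gives the following property. If a word has at least one partner, and its partners' vectors are held fixed in $\mathcal X$, then its objective is $c$-strongly convex on the ball.

### B.1 The Force Exerted by Rare Words

**Lemma 15.** *The function $\psi$ is continuous, and $|\psi(t,w,x)|\le C\min\{1,1/t\}$. The function $F$ is continuous, and uniformly in $x\in\mathcal X$,*
$$
\tau\sum_{b:\,n_b<\log n}\pi_b\,\psi(n_b,\theta_b^*,x)\to F(x). \tag{21}
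$$

*Proof.* The law of $\mathcal P_{t,w}$ is continuous in total variation, and $v_y$ is Lipschitz in $x$ by strong convexity. Hence $\psi$ is continuous. It is bounded because $|v_y|\le R$.

Let $t\ge1$, and let $S=\sum_{(c,y')\in\mathcal P_{t,w}}\ell'(\langle w,\theta_c^*\rangle,y')\theta_c^*$. This sum is centered, with $L^q$ norms $O(\sqrt t)$. We have $\nabla\Psi(w)=S+O(1)$, and $\nabla^2\Psi(w)-tJ(w)$ also has $L^q$ norms $O(\sqrt t)$. The third derivatives of $\Psi$ are bounded by $C(1+|\mathcal P_{t,w}|)$.

Let $v^1$ be the projection of $w-(tJ(w))^{-1}S$ onto the ball. Taylor's theorem and the bounds in (13) give
$$
\mathbb E|\nabla\Psi(v^1)|\le C,\qquad|\mathbb Ev^1-w|\le C/t,\qquad\mathbb E|v^1-w|^2\le C/t.
$$
By Chebyshev's inequality, $\Psi$ is $ct$-strongly convex outside an event of probability $O(1/t)$. Thus $\mathbb E|v_y-v^1|\le C/t$. Expanding around $w$,
$$
\mathbb E[\ell'(\langle v_y,x\rangle,y)v_y]=\ell'(\langle w,x\rangle,y)w+O(1/t).
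$$
Since $\sum_yp(w,x,y)\ell'(\langle w,x\rangle,y)=0$, we get $|\psi|\le C/t$. Dominated convergence shows that $F$ is finite and continuous.

Finally, put $m=(c_sn)^{1/s}$, so that $n_b=(b/m)^{-s}$ and $D\sim ms/(s-1)$. The left side of (21) is $D^{-1}\sum_{b:n_b<\log n}n_b\psi(n_b,\theta_b^*,x)$. The measures $m^{-1}\sum_b\delta_{(b/m,\theta_b^*)}$ converge vaguely to $dr\otimes\nu$, and the summand is bounded by $C\min\{1,r^{-s}\}$ at $r=b/m$. The limit is therefore
$$
\frac{s-1}s\int_0^\infty\!\!\int r^{-s}\psi(r^{-s},w,x)\,\nu(dw)\,dr=F(x).
$$
The convergence is uniform in $x$ because $\psi$ is uniformly continuous on compact sets. ∎

**Lemma 16.** *The matrix $\sum_c\pi_cF(\theta_c^*)\theta_c^{*\top}$ is symmetric and has negative trace.*

*Proof.* Let $v$ minimize $\Psi$ with the extra partner omitted, taking $v=0$ if $\mathcal P_{t,w}$ is empty. Let
$$
g=\sum_{(c,y)\in\mathcal P_{t,w}}\ell'(\langle v,\theta_c^*\rangle,y)\theta_c^*.
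$$
Optimality on the ball gives $g=-\lambda'v$ for some $\lambda'\ge\lambda\ge0$. A Poisson variable $N$ satisfies $\mathbb E[N\phi(N)]=\mathbb E[N]\,\mathbb E[\phi(N+1)]$. Applying this identity to the multiplicity of each point $(c,y)$ gives
$$
t\sum_c\pi_c\,\psi(t,w,\theta_c^*)\theta_c^{*\top}=\mathbb E[vg^\top]=-\mathbb E[\lambda'vv^\top].
$$
With positive probability, $\mathcal P_{t,w}$ is a single point with $\theta_c^*\ne0$. The logistic derivative never vanishes, so in that case $g\ne0$ and $\lambda'|v|^2>0$. The displayed matrix is therefore symmetric with negative trace. Divide by $t$ and integrate as in the definition of $F$. ∎

By Lemmas 15 and 16, $(F(\theta_c^*))_c$ is bounded and horizontal. By Lemma 8, $(\beta_c)_c$ is bounded and horizontal, and $(H_V\beta)_c=-F(\theta_c^*)$. This equation says that $\beta(\theta_c^*)=\beta_c$. Continuity of $\beta$ follows from its formula.

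By polarizing (7), the sum in part 3 of Theorem 5 equals
$$
\langle H_V\beta,\theta^*\rangle_\pi=-\sum_c\pi_c\langle F(\theta_c^*),\theta_c^*\rangle.
$$
This is positive by Lemma 16, which proves part 3.

### B.2 Concentration of the Force

Let $K=\log n$ and $\mathcal C=\{c:n_c\ge K\}$, and call the other words *rare*. From now on, edges and the counts $N_{ab}$ may involve rare words. Since $1<s<2$,
$$
\frac dn\le\frac{CK^{-1/s}}\tau,\qquad\pi(V\setminus\mathcal C)\le\frac K\tau,\qquad\sum_{a\in\mathcal C}\frac{\pi_a}{\sqrt{n_a}}\le\frac{C\sqrt K}\tau. \tag{22}
$$

**Lemma 17.** *Let $a\in\mathcal C$ and $X=\sum_{e:a\to b,\ b\text{ rare}}\phi_e$, where $|\phi_e|\le C$ and $\phi_e$ is determined by $e$ and the labeled edges out of $b$. Then*
$$
\frac{\|X-\mathbb EX\|_*}{n_a}\le C\Big(\frac1{n_a}+\frac Kn+\sqrt{\frac{K^3}{n_a\tau}}\Big).
$$

*Proof.* Deleting observation $i$ changes $X$ by at most $C\sum_bN_{ab}$, where the sum is over the rare words $b$ in that observation. Each $N_{ab}$ is binomial with mean at most $C\pi_aK$. Therefore
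$$
\mathbb E\big[\mathbf 1\{b\in\{a_i,b_i\}\}N_{ab}^2\big]\le C\pi_a\pi_bK^2.
$$
The Efron–Stein inequality and (22) give $\mathbb E|X-\mathbb EX|^2\le Cn_aK^3/\tau$. By the same deletion bound, replacing at most $j$ observations by fixed values changes $X$ by at most $C(1+\pi_aK)$ in $L^2$. ∎

### B.3 Proof of Parts 1 and 2

Denote the target word by $a_0$.

*Preliminary accuracy.* Theorem 4 uses the alignment on $\{c:n_c\ge1\}$, which contains $\mathcal C$. Under both alignments, the error in the norm on $\mathcal C$ is $O_P(\tau^{-1/2})$. Since $\Gamma\succeq cI_k$, the two rotations differ by $O_P(\tau^{-1/2})$. In the present alignment, (3), (8), and $n_{a_0}\ge\tau$ therefore give
$$
\|\hat\theta-\theta^*\|+|\hat\theta_{a_0}-\theta_{a_0}^*|=O_P(\tau^{-1/2}).
$$
Set $r_c=\tau^{-1/5}$ if $c=a_0$ or $\pi_c\ge\tau^{-1/2}$, and set $r_c=2R$ otherwise. Then w.h.p. $|\hat\theta_c-\theta_c^*|\le r_c$ for every $c\in V$. Moreover, $\bar r:=\sum_{c\in V}\pi_cr_c$ is bounded by a negative power of $n$.

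*Replacing the rare words.* For an observed rare word $b$, let $\tilde\theta_b$ minimize
$$
\sum_{e:b\to c}\ell(\langle v,\theta_c^*\rangle,y_e)+\frac\lambda2|v|^2
$$
over the ball. By stationarity, $\hat\theta_b$ minimizes the same expression with $\hat\theta_c$ in place of $\theta_c^*$. Strong convexity gives $|\hat\theta_b-\tilde\theta_b|\le C\Lambda_b$ for all such $b$ w.h.p., where $\Lambda_b=\min\{1,\sum_{e:b\to c}r_c\}$.

Define $f_a$ as in Section 3.5, with the present set $\mathcal C$, and put
$$
\tilde f_a=\frac1{n_a}\sum_{e:a\to b,\ b\text{ rare}}\ell'(\langle\theta_a^*,\tilde\theta_b\rangle,y_e)\tilde\theta_b,\qquad Y_a=\frac1{n_a}\sum_{e:a\to b,\ b\text{ rare}}\Lambda_b.
$$
The sum defining $\Lambda_b$ includes $r_a$ whenever $a$ is a partner of $b$. Thus w.h.p., $|f_a-\tilde f_a|\le C(1/n_a+Y_a)$ for all $a\in\mathcal C$.

*Expectations.* Condition on an observation that joins $a$ to a rare word $b$. Then $\Lambda_b$ has mean at most $r_a+CK\bar r$, so
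$$
\mathbb EY_a\le CK(r_a+K\bar r)/\tau.
$$
By the Poisson approximation to the binomial, the edges out of $b$ from the other observations are within total variation distance $C(n\pi_b^2+\pi_b)\le CK^2/n$ of $\mathcal P_{n_b,\theta_b^*}$. This bound includes the probability of a loop at $b$. By (21), uniformly in $a$,
$$
\mathbb E\tilde f_a=\sum_{b\text{ rare}}\pi_b\,\psi(n_b,\theta_b^*,\theta_a^*)+O\Big(\frac{K^3}{n\tau}\Big)=\frac{F(\theta_a^*)+o(1)}\tau.
$$

*Applying Theorem 7.* Let $\mu$ be the horizontal projection on $\mathcal C$ of $(\beta_a/\tau)_{a\in\mathcal C}$. The vector $\beta$ is bounded and horizontal on $V$, and $\pi(\mathcal C)\to1$. Hence, uniformly in $a$,
$$
\mu_a=\frac{\beta_a+o(1)}\tau,\qquad(H\mu)_a=-\frac{F(\theta_a^*)+o(1)}\tau.
$$
Condition (4) holds w.h.p. with $\zeta_a=C(1/n_a+Y_a)+|\tilde f_a+(H\mu)_a|$. Applying Lemma 17 to $n_aY_a$ and $n_a\tilde f_a$ gives
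$$
\|\zeta_a\|_*\le C\Big(\frac1{n_a}+\frac Kn+\sqrt{\frac{K^3}{n_a\tau}}+\frac{K(r_a+K\bar r)}\tau\Big)+o(1/\tau).
$$
By (22), $\eta=o(1/\tau)$. Since $r_{a_0}=\tau^{-1/5}$, we also have $\|\zeta_{a_0}\|_*=o(n_{a_0}^{-1/2}+1/\tau)$. Theorem 7 yields
$$
\hat\theta_{a_0}-\theta_{a_0}^*=\xi_{a_0}+\frac{\beta(\theta_{a_0}^*)}\tau+o_P\big(n_{a_0}^{-1/2}+1/\tau\big).
$$

If $n_{a_0}/\tau^2\to\alpha<\infty$, then $\pi_{a_0}\to0$ because $\tau^2=o(n)$. By (8), (9), and the Lindeberg theorem, $\sqrt{n_{a_0}}\xi_{a_0}\xrightarrow{D}\mathcal N(0,J(x)^{-1})$. This proves part 1. If $n_{a_0}/\tau^2\to\infty$, then $\tau\xi_{a_0}\xrightarrow{P}0$ by (8), which proves part 2. ∎
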